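\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\evmin}[1]{\lambda_{\rm min}\left(#1\right)}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of the Tight Bounds on the Smallest Eigenvalue\\ of the Neural Tangent Kernel for Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen, Mondelli and Mont\'ufar determined the scaling of the smallest eigenvalue of the Neural Tangent Kernel (NTK) for deep ReLU networks in which one layer, in any position, has roughly as many neurons as there are samples. Their argument rests on a global Lipschitz bound for the feature maps. We give a short proof of their theorem that needs no such bound. By Bernstein's inequality, all pairs of samples have nearly the same cosine $\rho$ at the input of the wide layer. The ReLU kernel dominates a multiple of $(t-\rho)^r$ coefficient by coefficient, and this polynomial maps the matrix of cosines to a diagonally dominant one. The proof also removes one of the two conditions on the widths and improves the probability estimate.
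\end{abstract}

\section{Introduction}
Let $\sigma(t)=\max(0,t)$, fix widths $n_0=d,n_1,\ldots,n_{L-1},n_L=1$, and let $W_l\in\RR^{n_{l-1}\times n_l}$. These weights define a ReLU network of depth $L$ through
\begin{equation}\label{eq:net}
f_0(x)=x,\qquad f_l(x)=\sigma(W_l^Tf_{l-1}(x))\quad(1\le l<L),\qquad f_L(x)=W_L^Tf_{L-1}(x).
\end{equation}
Its empirical NTK matrix on samples $x_1,\ldots,x_N\in\RR^d$ has entries
\begin{equation}\label{eq:ntk}
\bar K^{(L)}_{ij}=\sum_{k=1}^L\inner{\frac{\partial f_L(x_i)}{\partial W_k},\frac{\partial f_L(x_j)}{\partial W_k}},
\end{equation}
where derivatives are those of back-propagation with $\sigma'(0)=0$. Lower bounds on $\evmin{\bar K^{(L)}}$ are a basic tool in the study of gradient descent and of memorization.

For Gaussian weights and concentrated data, Theorem 4.1 of \citet{NMM} gives such a bound as soon as some hidden layer has $\tilde\Omega(N)$ neurons, together with an upper bound that matches it for the usual initializations. The difficulty is that the other layers may be narrow. The Gram matrix of a narrow layer is then far from its infinite-width limit in operator norm. Moreover, ReLU features are positively correlated, so no fixed Hadamard power of that matrix is diagonally dominant. The original proof deals with this by centering the features and using concentration over the data. That requires a bound on the Lipschitz constant of $f_k$ on all of $\RR^d$, which is derived from a polyhedral decomposition, a count of activation patterns and $\epsilon$-nets. A second net argument handles the backward pass. We know of no other proof of the theorem in this generality.

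\paragraph{Main contributions.}
We reprove the theorem in full (Theorem \ref{thm:main}), as well as its infinite-width counterpart (Theorem \ref{thm:limit}). The new step is Lemma \ref{lem:key}, whose proof takes a few lines:
\begin{quote}
If $N$ unit vectors have all pairwise inner products within $cN^{-1/r}$ of a constant $\rho\in[0,1)$, then their ReLU kernel matrix has smallest eigenvalue $\Omega(1)$.
\end{quote}
A direct perturbation argument would need accuracy of order $1/N$, and hence wide layers throughout. Accuracy $N^{-1/r}$ is within reach of narrow layers, and it can be checked on two inputs at a time. This has the following effects.
\begin{itemize}
\item The Lipschitz bound, the centering of the features and the estimates on their means and variances are all dispensed with. In their place is one induction with the scalar Bernstein inequality (Theorem \ref{thm:angles}).
\item The condition $\prod_{l\le k-2}\log n_l=o(\min_{l<k}n_l)$, which came from the Lipschitz bound, is no longer needed.
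\end{itemize}
For the backward pass we use a sign symmetry due to \citet{HN}, which reduces it to the same Bernstein inequality. From the original proof we keep the layerwise decomposition of the NTK and the matrix Chernoff step at the wide layer, and we prove both again. The only outside results used are the textbook facts in Section \ref{sec:prelim}. Appendix \ref{app:extra} contains two refinements on which the proof does not depend.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $[n]=\{1,\ldots,n\}$ and $\norm{\cdot}$ for the Euclidean norm. The matrix $F_k\in\RR^{N\times n_k}$ has rows $f_k(x_i)^T$, and $X=F_0$. Let $m_k=\min(n_0,\ldots,n_{k-1})$. A \emph{correlation matrix} is a p.s.d.\ matrix with unit diagonal. The symbol $\circ$ stands for the Hadamard product, and $p[G]$ is the matrix with entries $p(G_{ij})$. We take $N,L\ge2$ and, like \citet{NMM}, assume that $d$ and the hidden widths exceed a large enough constant. Unless stated otherwise, the positive constants $c,C$ and those in $\Theta,\Omega,\mathcal O$ depend only on $L$, on a fixed even integer $r\ge2$, and on the constants in the two assumptions below.

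\paragraph{Weight and data distribution.}
The entries of $W_l$ are $\mathcal N(0,\beta_l^2)$, the samples have law $P_X$, and all of them are independent. The assumptions on $x\sim P_X$ are those of \citet{NMM}.

\begin{assumption}[Data scaling]\label{ass:scale}
$\E\norm{x}=\Theta(\sqrt d)$, $\E\norm{x}^2=\Theta(d)$ and $\E\norm{x-\E x}^2=\Omega(d)$.
\end{assumption}

\begin{assumption}[Lipschitz concentration]\label{ass:conc}
There is a constant $c_0>0$ such that $\PP(|\varphi(x)-\E\varphi(x)|>t)\le2e^{-c_0t^2}$ for all $1$-Lipschitz $\varphi:\RR^d\to\RR$ and all $t>0$.
\end{assumption}

\paragraph{The ReLU kernel.}
For standard Gaussians $g,g'$ with correlation $t$, one has \citep{CS}
\[
\kappa(t):=2\,\E[\sigma(g)\sigma(g')]=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi}.
\]
Thus $\kappa(1)=1$ and $\kappa'(t)=\frac12+\frac1\pi\arcsin t$. In particular, $\kappa$ is $1$-Lipschitz on $[-1,1]$, and $1-\kappa(t)\ge(1-t)/2$ on $[0,1]$. Integrating the arcsine series gives $\kappa(t)=\sum_{s\ge0}a_st^s$ on $[-1,1]$, with
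\begin{equation}\label{eq:coef}
a_0=\frac1\pi,\qquad a_1=\frac12,\qquad a_s=\frac{((s-3)!!)^2}{\pi\, s!}=2\mu_s(\sigma)^2\quad\text{for even }s\ge2,
\end{equation}
and $a_s=0$ otherwise. Here $\mu_s(\sigma)$ is the $s$-th Hermite coefficient of $\sigma$. Note that $a_0>a_2>a_4>\cdots>0$, because $a_{s+2}/a_s=(s-1)^2/((s+1)(s+2))$ for even $s$.

\paragraph{Standard tools.}
\emph{(i) Schur's product theorem} \citep{Schur}. If $P,Q\succeq0$, then $P\circ Q\succeq0$. Hence $h[G]\succeq0$ whenever $G$ is a correlation matrix and $h$ is a power series with nonnegative summable coefficients. Applying the theorem to $P-\evmin P\Id$ gives
\begin{equation}\label{eq:schur}
\evmin{P\circ Q}\ge\evmin P\min_iQ_{ii}.
\end{equation}

\noindent\emph{(ii) Bernstein's inequality} \citep[Theorem 2.8.1]{Ver}. We need one special case, in which the summands are sub-exponential since $0\le 2\sigma(g)\sigma(g')\le g^2+g'^2$. For i.i.d.\ pairs $(g_j,g_j')$ of standard Gaussians with correlation $t\in[-1,1]$, and for $\epsilon\in(0,1]$,
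\begin{equation}\label{eq:bern}
\PP\Big(\Big|\frac2n\sum_{j=1}^n\sigma(g_j)\sigma(g'_j)-\kappa(t)\Big|>\epsilon\Big)\le2e^{-c\epsilon^2n},
\end{equation}
where $c$ is an absolute constant.

\noindent\emph{(iii) The matrix Chernoff inequality} \citep[Theorem 1.1]{Tropp}. If $Y_j$ are independent $N\times N$ matrices with $0\preceq Y_j\preceq R\,\Id$ and $\sum_j\E Y_j\succeq\nu\,\Id$, then $\sum_jY_j\succeq\frac\nu2\Id$ w.p.\ at least $1-Ne^{-\nu/(8R)}$.

\section{The ReLU Kernel and the Limiting NTK}\label{sec:limit}

Both the infinite-width and the finite-width result come from the following deterministic bound.

\begin{lemma}[Nearly equiangular vectors]\label{lem:key}
Let $r\ge2$ be even and $\rho\in[0,1)$. Let $G$ be an $N\times N$ correlation matrix such that
\begin{equation}\label{eq:equi}
|G_{ij}-\rho|\le(1-\rho)(2N)^{-1/r}\qquad\text{for all }i\ne j.
\end{equation}
Then $\evmin{\kappa[G]}\ge\mu_r(\sigma)^2\big(\frac{1-\rho}2\big)^r$.
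\end{lemma}

\begin{proof}
Let $p(t)=a_r2^{-r}(t-\rho)^r$. For $s\le r$, the coefficient of $t^s$ in $p$ is $a_r2^{-r}\binom rs(-\rho)^{r-s}$. This is at most $0$ for odd $s$, and at most $a_r\le a_s$ for even $s$. So $\kappa-p$ has nonnegative coefficients, and $\kappa[G]\succeq p[G]$ by Schur's theorem. The diagonal entries of $p[G]$ equal $p(1)$, and by \eqref{eq:equi} the others lie in $[0,p(1)/(2N)]$. Gershgorin's theorem gives $\evmin{p[G]}\ge p(1)/2$, which is the stated bound.
\end{proof}

As a first application, take the limiting NTK of \citet{JGH}. It is defined by $K^{(1)}=G^{(1)}=XX^T$ and, with $g\sim\mathcal N(0,G^{(l-1)})$,
\[
G^{(l)}=2\,\E[\sigma(g)\sigma(g)^T],\qquad \dot G^{(l)}=2\,\E[\sigma'(g)\sigma'(g)^T],\qquad K^{(l)}=K^{(l-1)}\circ\dot G^{(l)}+G^{(l)}.
\]
The next statement is Theorem 3.2 of \citet{NMM} without the hypothesis $\E x=0$.

\begin{theorem}[Limiting NTK]\label{thm:limit}
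Let Assumptions \ref{ass:scale}--\ref{ass:conc} hold, and fix an even $r\ge2$. Then, w.p.\ at least $1-4N^2\exp(-cdN^{-2/r})$,
\[
CLd\ge\evmin{K^{(L)}}\ge c\,\mu_r(\sigma)^2d,
\]
where $c$ and $C$ do not depend on $L$.
\end{theorem}

\begin{proof}
Write $X=DU$ with $D=\diag(\norm{x_i})$. Apply the case $k=0$ of Theorem \ref{thm:angles} below to every pair of samples, with $\epsilon=(1-\rho_0)(2N)^{-1/r}/2$. With the stated probability, $\norm{x_i}^2=\Theta(d)$ for all $i$, and $UU^T$ satisfies \eqref{eq:equi} with $\rho=\rho_0\le1-c$. Since $\dot G^{(l)}_{ii}=1$, inequality \eqref{eq:schur} yields $\evmin{K^{(L)}}\ge\cdots\ge\evmin{K^{(2)}}\ge\evmin{G^{(2)}}$. As $G^{(2)}=D\kappa[UU^T]D$, Lemma \ref{lem:key} gives the lower bound. The upper bound holds because $G^{(l)}_{11}=\norm{x_1}^2$ for all $l$, so that $K^{(L)}_{11}=L\norm{x_1}^2$.
\end{proof}

\section{Empirical NTK with One Wide Layer}\label{sec:main}

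We now state the main result. For $k\in[L]$, set
\[
\Gamma_k=\prod_{l=1}^{L-1}n_l\prod_{l\in[L]\setminus\{k\}}\beta_l^2 .
\]

\begin{theorem}[Finite-width NTK]\label{thm:main}
Let Assumptions \ref{ass:scale}--\ref{ass:conc} hold, and fix $\delta\in(0,1)$ and an even $r\ge2$. Choose any $\xi_1,\ldots,\xi_{L-1}\in\{0,1\}$ such that $\xi_k=1$ only if
\begin{equation}\label{eq:wide}
n_k\ge CN\log(N)\log(N/\delta).
\end{equation}
Then
\begin{equation}\label{eq:lower}
\evmin{\bar K^{(L)}}\ge c\,\mu_r(\sigma)^2\,d\sum_{k=2}^L\xi_{k-1}\Gamma_k+c\,\evmin{XX^T}\Gamma_1
\end{equation}
w.p.\ at least
\begin{equation}\label{eq:prob}
1-\delta-CN^2\sum_{k=1}^{L-1}\xi_k\exp\Big(-\frac{c\,m_k}{N^{2/r}}\Big)-CN\sum_{l=0}^{L-1}e^{-cn_l}.
\end{equation}
In addition, w.p.\ at least $1-C\sum_{l=0}^{L-1}e^{-cn_l}$,
\begin{equation}\label{eq:upper}
\evmin{\bar K^{(L)}}\le Cd\sum_{k=1}^L\Gamma_k.
\end{equation}
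\end{theorem}

This contains Theorem 4.1 of \citet{NMM}. The bounds \eqref{eq:lower} and \eqref{eq:upper} are the same as theirs. Their $\xi_k$, which is subject to \eqref{eq:wide} and to one further condition, is an admissible choice here. Their probability has the larger quantity $N^{2/(r/2-0.1)}\prod_{l=1}^{k-2}\log n_l$ in place of $N^{2/r}$. Finally, the prefactors $C$ in our probabilities can be removed by decreasing $c$. In \eqref{eq:prob} one uses $\min(1,CN^je^{-y})\le N^je^{-y/(1+\log_2C)}$ for $j=1,2$ and $C\ge1$, and for \eqref{eq:upper} one uses that the widths are large.

As in the original proof, $r$ is a constant and $c$ may depend on it. Appendix \ref{app:r} shows that the $c$ in \eqref{eq:lower} can in fact be taken independent of $r$.

\subsection{Proof of Theorem \ref{thm:main}}
Let $\Sigma_k(x)=\diag(\sigma'(W_k^Tf_{k-1}(x)))$, and define the backward vectors
\[
b_L(x)=1,\qquad b_k(x)=\Sigma_k(x)W_{k+1}b_{k+1}(x)\quad(k\in[L-1]).
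\]
Let $B_k$ have rows $b_k(x_i)^T$. The chain rule gives $\partial f_L(x)/\partial W_k=f_{k-1}(x)b_k(x)^T$, and therefore
\[
\bar K^{(L)}=\sum_{k=1}^L(F_{k-1}F_{k-1}^T)\circ(B_kB_k^T).
\]
We bound each summand from below by \eqref{eq:schur}, and the smallest eigenvalue from above by $\bar K^{(L)}_{11}$:
\begin{equation}\label{eq:sandwich}
\sum_{k=1}^L\evmin{F_{k-1}F_{k-1}^T}\min_{i\in[N]}\norm{b_k(x_i)}^2\le\evmin{\bar K^{(L)}}\le\sum_{k=1}^L\norm{f_{k-1}(x_1)}^2\norm{b_k(x_1)}^2.
\end{equation}
Replacing each $W_l$ by $W_l/\beta_l$ leaves all $\Sigma_l(x)$ unchanged, and divides the $k$-th term of both sums by $\prod_{l\ne k}\beta_l^2$. It is thus enough to estimate these terms for standard Gaussian weights. \emph{From now on, $\beta_l=1$ for all $l$.} The backward vectors are controlled by the next lemma, proved in Appendix \ref{app:back}.

\begin{lemma}\label{lem:back}
Let $x\sim P_X$. W.p.\ at least $1-C\sum_{l=0}^{L-1}e^{-cn_l}$, we have $\norm{b_k(x)}^2=\Theta\big(\prod_{l=k}^{L-1}n_l\big)$ for all $k\in[L]$.
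\end{lemma}

For the lower bound, apply Lemma \ref{lem:back} to each of the $N$ samples. For each $k$ with $\xi_k=1$, apply Theorem \ref{thm:feat} with $\delta/L$ in place of $\delta$, which only affects the constant in \eqref{eq:wide}. It gives $\evmin{F_kF_k^T}\ge c\mu_r(\sigma)^2\prod_{l=0}^kn_l$. All these events hold together w.p.\ at least \eqref{eq:prob}, and then the left side of \eqref{eq:sandwich} yields \eqref{eq:lower}.

For the upper bound, apply Lemma \ref{lem:back} and Theorem \ref{thm:angles} (with $k=L-1$ and $\epsilon=1/2$) to $x_1$. They show that each term on the right of \eqref{eq:sandwich} is $\mathcal O\big(\prod_{l=0}^{L-1}n_l\big)$, which yields \eqref{eq:upper}. \qed

\section{Smallest Singular Value at a Wide Layer}\label{sec:feat}

\begin{theorem}[Feature matrix of a wide layer]\label{thm:feat}
Fix $k\in[L-1]$, $\delta\in(0,1)$ and an even $r\ge2$, and assume \eqref{eq:wide}. Then, w.p.\ at least $1-\delta-CN^2\exp(-cm_kN^{-2/r})$,
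\[
\evmin{F_kF_k^T}\ge c\,\mu_r(\sigma)^2\prod_{l=0}^kn_l.
\]
\end{theorem}

To pass from the kernel to finitely many neurons we use the following version of Lemma 5.2 of \citet{NMM}. It is proved in Appendix \ref{app:chernoff}.

\begin{lemma}\label{lem:chernoff}
Let $U$ have $N$ rows of unit norm, and suppose that $\kappa[UU^T]\succeq\lambda\Id$ with $\lambda\in(0,1]$. Let $W$ have $n$ i.i.d.\ standard Gaussian columns, and put $R=4N\log(24N^3/\lambda^2)$. Then $\sigma(UW)\sigma(UW)^T\succeq\frac{n\lambda}8\Id$ w.p.\ at least $1-Ne^{-n\lambda/(16R)}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:feat}]
Apply Theorem \ref{thm:angles} at layer $k-1$ to every pair of samples, with
\[
\rho=\rho_{k-1}\le1-c,\qquad \epsilon=\frac{(1-\rho)(2N)^{-1/r}}{2k}.
\]
W.p.\ at least $1-CN^2\exp(-cm_kN^{-2/r})$, we can then write $F_{k-1}=DU$, where $D$ is a positive diagonal matrix with $D_{ii}^2=\Theta(\prod_{l=0}^{k-1}n_l)$, the rows of $U$ have unit norm, and $UU^T$ satisfies \eqref{eq:equi}. Condition on the data and on $W_1,\ldots,W_{k-1}$ in this event.

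By Lemma \ref{lem:key}, $\kappa[UU^T]\succeq\lambda\Id$ with $\lambda=\mu_r(\sigma)^2(\frac{1-\rho}2)^r=\Omega(1)$. Hence $R=\mathcal O(N\log N)$ in Lemma \ref{lem:chernoff}, and by \eqref{eq:wide} that lemma fails for $W=W_k$ w.p.\ at most $\delta$. Homogeneity gives $F_k=D\sigma(UW_k)$, and so $\evmin{F_kF_k^T}\ge\frac{n_k\lambda}8\min_iD_{ii}^2$.
\end{proof}

\section{Norms and Angles of Features}\label{sec:angles}

It remains to follow two inputs through the network. Layerwise concentration of this kind is well known, see \citet{DFS}. We treat the data as one more layer, of width $n_0=d$. Let
\[
\alpha=\E\norm x,\qquad\bar x=\E x,\qquad\rho_0=\norm{\bar x}^2/\alpha^2,\qquad\rho_l=\kappa(\rho_{l-1}).
\]

\begin{theorem}[Norms and angles]\label{thm:angles}
Fix $0\le k\le L-1$ and $\epsilon\in(0,1/2]$, and let $x,x'\sim P_X$ be independent. Then $0\le\rho_k\le1-c$. Furthermore, w.p.\ at least $1-8\sum_{l=0}^ke^{-c\epsilon^2n_l}$, both $\norm{f_l(x)}^2$ and $\norm{f_l(x')}^2$ are $\Theta(n_0\cdots n_l)$ for all $l\le k$, and
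\[
\left|\frac{\inner{f_k(x),f_k(x')}}{\norm{f_k(x)}\norm{f_k(x')}}-\rho_k\right|\le2(k+1)\epsilon.
\]
The constants depend only on $k$ and on those in Assumptions \ref{ass:scale}--\ref{ass:conc}.
\end{theorem}

\begin{proof}
Assumption \ref{ass:conc} gives $\Var\norm x\le2/c_0$. For large $d$, Assumption \ref{ass:scale} then implies
\[
\alpha^2-\norm{\bar x}^2=\E\norm{x-\bar x}^2-\Var\norm x=\Omega(d).
\]
Since $\alpha^2=\Theta(d)$, we get $1-\rho_0\ge c$, and thus $1-\rho_k\ge2^{-k}c$.

Call a pair of vectors $(y,y')$ \emph{$\tau$-good} if $\norm y^2$, $\norm{y'}^2$ and $\inner{y,y'}$ are within $\epsilon$ of $1$, $1$ and $\tau$, respectively. The cosine $t$ of such a pair satisfies
\begin{equation}\label{eq:cos}
|t-\tau|\le|t|\,\big|1-\norm y\norm{y'}\big|+|\inner{y,y'}-\tau|\le2\epsilon.
\end{equation}

\emph{Input layer.} By Assumption \ref{ass:conc}, each of the inequalities
\[
\big|\norm x-\alpha\big|\le\frac{\epsilon\alpha}4,\quad
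\big|\norm{x'}-\alpha\big|\le\frac{\epsilon\alpha}4,\quad
|\inner{x-\bar x,x'}|\le\frac{\epsilon\alpha}4\norm{x'},\quad
|\inner{\bar x,x'-\bar x}|\le\frac{\epsilon\alpha}4\norm{\bar x}
\]
fails w.p.\ at most $2e^{-c\epsilon^2d}$ (for the third, condition on $x'$). The two inner products add up to $\inner{x,x'}-\norm{\bar x}^2$, and $\norm{\bar x}\le\alpha$. So if all four inequalities hold, then $(x/\alpha,x'/\alpha)$ is $\rho_0$-good.

\emph{Hidden layers.} Let $t_l$ be the cosine of $f_l(x)$ and $f_l(x')$. Condition on $x,x',W_1,\ldots,W_{l-1}$, and suppose that both features at layer $l-1$ are nonzero. The vectors
\[
y_l=\sqrt{\frac2{n_l}}\,\frac{f_l(x)}{\norm{f_{l-1}(x)}},\qquad y_l'=\sqrt{\frac2{n_l}}\,\frac{f_l(x')}{\norm{f_{l-1}(x')}}
\]
have coordinates $\sqrt{2/n_l}\,\sigma(g_j)$ and $\sqrt{2/n_l}\,\sigma(g'_j)$, where $(g_j,g_j')$ are i.i.d.\ pairs of standard Gaussians with correlation $t_{l-1}$. Use \eqref{eq:bern} twice with $t=1$ and once with $t=t_{l-1}$. It shows that $(y_l,y_l')$ is $\kappa(t_{l-1})$-good w.p.\ at least $1-6e^{-c\epsilon^2n_l}$. In that case the features at layer $l$ are again nonzero.

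With the stated probability, all $k+1$ pairs are therefore good. Multiplying their squared norms, which lie in $[1/2,3/2]$, gives the estimates on $\norm{f_l(x)}^2$ and $\norm{f_l(x')}^2$. By \eqref{eq:cos}, we have $|t_0-\rho_0|\le2\epsilon$ and
\[
|t_l-\rho_l|\le2\epsilon+|\kappa(t_{l-1})-\kappa(\rho_{l-1})|\le2\epsilon+|t_{l-1}-\rho_{l-1}|.\qedhere
\]
\end{proof}

\section{Further Related Work}

Bounding a kernel matrix from below by part of its power series is a standard device, and for $\rho=0$ Lemma \ref{lem:key} is the argument of \citet[Theorem 3.2]{NMM}. Expansions in Hadamard powers appear in \citet{OS} and \citet{NM}, in \citet{WZ} for nearly orthogonal data, and in \citet{BRS}, who keep a tail of the series. What we add is the use of a minorant with coefficients of both signs and a zero of order $r$ at the common cosine. This choice is in the spirit of the polynomial method for spherical codes \citep{DGS} and of the entrywise powers in \citet{Alon}. \citet{AAK} also deduce conditioning from the evolution of pairwise inner products, for centered activations in wide networks, where depth drives the inner products to zero.

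Later bounds on the NTK of deep networks concern other settings. \citet{BAM} and \citet{BCZB} work with smooth activations. \citet{KMM} use spherical harmonics to treat ReLU networks on arbitrary separated data on the sphere. In their result for deep networks, the wide layer is the first one and the widths are non-increasing, so narrow layers in front of the wide one do not arise.

\section{Conclusions and Open Problems}

To bound the smallest NTK eigenvalue, one needs to know the narrow layers only through norms and pairwise angles. Matrix concentration enters once, at the wide layer. Our argument says nothing about the Lipschitz constant of the feature maps, which \citet{NMM} also present as a result in its own right. Our finite-width constants deteriorate with the depth, and finding the correct dependence on $L$ is left open. It would also be interesting to know whether a polynomial minorant is of use when every layer has $o(N)$ neurons, so that all the matrices $F_kF_k^T$ are singular.

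\appendix

\section{Missing Proofs from Sections \ref{sec:main} and \ref{sec:feat}}

\subsection{Proof of Lemma \ref{lem:back}}\label{app:back}
We decouple the activation patterns from the weights by random signs, following \citet[Proposition 2]{HN}. Realize the weights as $W_l=T_{l-1}V_lT_l$. Here the $V_l$ are standard Gaussian matrices, $T_0=\Id$, $T_L=1$, and $T_1,\ldots,T_{L-1}$ are diagonal matrices of uniform signs, all independent of each other and of $x$. Diagonal matrices commute, so
\begin{equation}\label{eq:flip}
T_kb_k(x)=\Sigma_k(x)V_{k+1}\,T_{k+1}b_{k+1}(x).
\end{equation}
The pre-activation at layer $l$ is $T_lh_l$, where $h_l=V_l^TT_{l-1}f_{l-1}(x)$. Let $\hat h_l$ be $h_l$ with any zero entries replaced by $1$, and put $S_l=\diag(\sigma'(T_l\hat h_l))$. Given $x$, all the $V$'s and $T_1,\ldots,T_{l-1}$, the vector $\hat h_l$ and the matrices $S_1,\ldots,S_{l-1}$ are fixed, while the diagonal of $S_l$ is uniform on $\{0,1\}^{n_l}$. Hence $S_1,\ldots,S_{L-1},V_1,\ldots,V_L$ are independent.

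Define $\hat b_L=1$ and $\hat b_k=S_kV_{k+1}\hat b_{k+1}$. Given $\hat b_{k+1}\neq0$, the squared coordinates of $\hat b_k/\|\hat b_{k+1}\|$ are i.i.d.\ copies of $\sigma(g)^2$ with $g\sim\mathcal N(0,1)$. By \eqref{eq:bern} with $t=1$, the ratio $\|\hat b_k\|^2/\|\hat b_{k+1}\|^2$ lies in $[n_k/4,3n_k/4]$ w.p.\ at least $1-2e^{-cn_k}$. This proves the claim for the vectors $\hat b_k$.

By Theorem \ref{thm:angles} with $\epsilon=1/2$, the features $f_0(x),\ldots,f_{L-1}(x)$ are nonzero w.p.\ at least $1-8\sum_{l=0}^{L-1}e^{-cn_l}$. On this event, almost surely no $h_l$ has a zero entry, because $V_l$ is independent of $T_{l-1}f_{l-1}(x)$. Then $S_l=\Sigma_l(x)$ for all $l$, and \eqref{eq:flip} gives $\hat b_k=T_kb_k(x)$, which has the same norm as $b_k(x)$. \qed

\subsection{Proof of Lemma \ref{lem:chernoff}}\label{app:chernoff}
The columns $z_1,\ldots,z_n$ of $\sqrt2\,\sigma(UW)$ are i.i.d.\ copies of $z=\sqrt2\,\sigma(Uw)$, where $w$ is standard Gaussian, and $\E zz^T=\kappa[UU^T]$. Each coordinate of $z$ is distributed as $\sqrt2\,\sigma(g)$. So $\E\norm z^4\le6N^2$, and a union bound over the coordinates gives $\PP(\norm z^2>R)\le Ne^{-R/(4N)}$. By Cauchy--Schwarz,
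\[
\E\big[\norm z^2\mathbf 1_{\norm z^2>R}\big]\le\big(6N^3e^{-R/(4N)}\big)^{1/2}=\lambda/2.
\]
The matrices $Y_j=z_jz_j^T\mathbf 1_{\norm{z_j}^2\le R}$ thus satisfy $0\preceq Y_j\preceq R\,\Id$ and $\E Y_j\succeq\frac\lambda2\Id$. Since $2\sigma(UW)\sigma(UW)^T\succeq\sum_jY_j$, the matrix Chernoff inequality with $\nu=n\lambda/2$ gives the claim. \qed

\section{Two Refinements}\label{app:extra}
Nothing above depends on this appendix.

\subsection{A constant that is uniform in $r$}\label{app:r}
Another polynomial removes the exponential dependence on $r$ from Lemma \ref{lem:key}. Let $h\ge2$ be the least even integer with $\rho^h\le1/(2r)$, let $M=hr$, and set
\[
q(t)=(t^h-\rho^h)^r\sum_{j=0}^{M-1}t^{2j}.
\]
This polynomial is even, has degree below $3M$, and has coefficients at most $(1+\rho^h)^r\le2$. Hence $\kappa[G]\succeq\frac12a_{3M}\,q[G]$. Also $q(1)\ge M/2$. If $|G_{ij}-\rho|\le(4N)^{-1/r}/h$ for all $i\ne j$, then $|q(G_{ij})|\le M/(4N)$, and Gershgorin's theorem gives $\evmin{\kappa[G]}\ge Ma_{3M}/8$.

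By \eqref{eq:coef} and Stirling's formula, $a_s$ is of order $s^{-5/2}$ for even $s\ge 2$. Since $h\le2+\log(2r)/(1-\rho)$, the last bound is at least an absolute constant times $(1-\rho)^{3/2}\mu_r(\sigma)^2$. Using it in place of Lemma \ref{lem:key} changes $\epsilon$ by a constant factor. It makes the constants in the eigenvalue bounds of Theorems \ref{thm:limit}, \ref{thm:main} and \ref{thm:feat} independent of $r$.

\subsection{Width without logarithmic factors}
With heavier tools, Lemma \ref{lem:chernoff} can be replaced by the following one. Theorems \ref{thm:main} and \ref{thm:feat} then hold with \eqref{eq:wide} relaxed to $n_k\ge C(N+\log(1/\delta))$, with constants that depend on $r$. For Theorem \ref{thm:feat} the dependence on $N$ is optimal, as $F_kF_k^T$ is singular when $n_k<N$. The proof follows the small-ball method of \citet{KM}.

\begin{lemma}
Let $U$ have $N$ rows of unit norm, and let $G=UU^T$ satisfy \eqref{eq:equi} with $\rho\ge0$ and $1-\rho=\Omega(1)$. If $W$ has $n\ge CN$ i.i.d.\ standard Gaussian columns, then $\sigma(UW)\sigma(UW)^T\succeq cn\,\Id$ w.p.\ at least $1-e^{-cn}$.
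\end{lemma}

\begin{proof}
Let $z=\sqrt2\,\sigma(Uw)$ and $z_j$ be as in Appendix \ref{app:chernoff}. Fix a unit vector $v$, and put $Z=\inner{v,z}$ and $q_s=v^TG^{\circ s}v\ge0$. Let $P$ be the orthogonal projection of $Z$ onto the polynomials of degree at most $2r$ in $w$. The Hermite expansion of $\sigma$ gives
\[
\E Z^2=\sum_{s\ge0}a_sq_s,\qquad\tau^2:=\E P^2=\sum_{s\le2r}a_sq_s\ge\lambda:=\mu_r(\sigma)^2\Big(\frac{1-\rho}2\Big)^r.
\]
The inequality holds because the proof of Lemma \ref{lem:key} applies equally to the truncated series.

Write $\kappa(t)=t/2+\psi(t^2)$, where $\psi$ is analytic on $(-1,1)$. Let $Q$ be the Taylor polynomial of $\psi$ at $\rho^2$ of degree $r-1$, and let $\eta(t)=\psi(t^2)-Q(t^2)$. Both $\rho$ and the off-diagonal $|G_{ij}|$ are at most $1-c$. So the coefficients of $Q$ and the value $\eta(1)$ are $\mathcal O(1)$, and $|\eta(G_{ij})|\le C|G_{ij}-\rho|^r\le C/N$ for $i\neq j$. Thus $\eta[G]$ has operator norm $\mathcal O(1)$, and
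\[
\E Z^2\le C\Big(1+q_1+\sum_{s<r}q_{2s}\Big)\le C\tau^2.
\]
Gaussian hypercontractivity for polynomials of degree $2r$ states that $(\E P^4)^{1/4}\le3^r\tau$ \citep[Chapter 5]{Janson}. By H\"older's inequality,
\[
\tau^2=\E[ZP]\le\tau^2/2+(\E Z^2)^{1/2}(\E P^4)^{1/4}\,\PP(|Z|>\tau/2)^{1/4}.
\]
Therefore $\PP(|\inner{v,z}|>\sqrt\lambda/2)\ge c_1$ for a constant $c_1>0$ and every unit $v$.

This event says that $z$ lies in one of two disjoint half-spaces. Half-spaces in $\RR^N$ have VC dimension $N+1$, so the largest gap between the empirical frequency of a half-space and its probability has mean $\mathcal O(\sqrt{N/n})$ \citep[Theorem 8.3.23]{Ver}. Changing one $z_j$ changes this gap by at most $1/n$. By the bounded differences inequality, the gap is at most $c_1/4$ w.p.\ at least $1-e^{-cn}$ when $n\ge CN$. On that event, $\sum_j\inner{v,z_j}^2\ge(c_1n/2)(\lambda/4)$ for all unit $v$.
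\end{proof}

\end{document}
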